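# Selection-Proof Multimodal Prediction via Conformal Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-dependent modality selection promises the accuracy of a full multimodal model from a few modalities. A rule that inspects the whole input, however, can transmit its own prediction through its choice, so high accuracy says little about what was selected. We ask how many modalities are needed when a prediction interval must remain valid no matter how they were chosen. We introduce *conformal certificates*, which have finite-sample coverage simultaneously over all selections. Given bounds on instance-level Shapley contributions, and under arbitrary dependence between modalities, they match the interval of the full model using about $p^{1/2}$ of the $p$ modalities for additive models and about $p^{3/4}$ for pairwise models. We prove that both exponents are optimal. A polynomial saving holds at every fixed interaction order, whereas rules that never see the discarded modalities can need a constant fraction of all modalities. For independent modalities, the saving extends to every predictor with bounded differences. It also gives DNF approximators of sublinear width for all noise-stable Boolean functions.

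## 1 Introduction

Multimodal predictors may draw on a large number of sources, such as image patches, sensors or assays. A prediction is easier to inspect and audit if it rests on only a few of them. He et al. (2024) use Shapley values to choose one small subset for all inputs. Chandy et al. (2026) let the subset depend on the input. They attach conformal intervals to instance-level Shapley values, keep the modalities with the largest upper endpoints, and predict with a model refitted on those modalities.

This leads to a basic question: *how many modalities must a prediction rest on, if they may be chosen after the input is seen?* The accuracy of the refitted model cannot answer it. Let $Y$ be a uniform sign, and let each of $p$ modalities independently report $Y$ with probability $1/2+p^{-1/4}$ and $-Y$ otherwise. Ranking by instance-level Shapley value at the likely label selects a modality that agrees with the majority. The model refitted on that one modality is then almost always correct. Yet each modality is nearly independent of $Y$, and a different choice would have supported the wrong label equally well. This is the encoding problem of Jethani et al. (2021).

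We remove the problem by requiring validity under every selection. Prediction sets $C_S(x_S)$, each computed from the modalities in $S$ alone, are *selection-proof* at level $1-\alpha$ if

$$
\mathbb P\big(Y\in C_S(X_S)\text{ for all }S\subseteq[p]\big)\ge 1-\alpha. \tag{1}
$$

Outside an event of probability $\alpha$, a selector can make such a set short or long, but cannot make it wrong. This is the analogue of soundness for Merlin–Arthur classifiers (Wäldchen et al., 2024). It is a strong requirement, because there are exponentially many subsets and a small subset fixed in advance may carry almost no information.

We show that a vanishing fraction of the modalities nevertheless suffices to match the full model. At fixed accuracy, and up to logarithmic factors, the numbers of modalities are as follows.

| Interaction order | Sufficient | Necessary in the worst case |
|---|---|---|
| $k=1$ (additive) | $p^{1/2}$ | $p^{1/2}$ |
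| $k=2$ (pairwise) | $p^{3/4}$ | $p^{3/4}$ |
| $k\ge3$ | $p^{1-1/(2^{k+1}-2)}$ | $p^{1-1/(2k)}$ |

The upper bounds hold conditional on the input and need neither independence nor sparsity. Shapley bounds enter by setting the number of modalities, and play no part in ranking them. The lower bounds apply to every selection-proof method. The additive upper bound adapts known ideas from approximate counting, and our main contribution is the treatment of interactions.

## 2 Background

### 2.1 Shapley Values

The Shapley value of player $j\in[p]$ in a game $v$ is the average of $v(S\cup\{j\})-v(S)$ over $S\subseteq[p]\setminus\{j\}$, with weights

$$
w(S)=\frac{|S|!\,(p-|S|-1)!}{p!}=\int_0^1t^{|S|}(1-t)^{p-1-|S|}\,dt .
$$

Equivalently, one draws $t$ uniformly from $[0,1]$ and includes each other player independently with probability $t$.

### 2.2 Multimodal Learning

The input is $x=(x_1,\dots,x_p)$ with $p\ge2$, and each modality takes values in an arbitrary measurable space. For each $S\subseteq[p]$ we have a real-valued predictor $\mu_S(x_S)$, regarded as fixed after training. The full model is $g=\mu_{[p]}$. The interaction terms are

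$$
a_T(x_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\mu_U(x_U),\qquad\text{so that}\qquad \mu_S=\sum_{T\subseteq S}a_T .
$$

The family has *order $k$* if $a_T=0$ whenever $|T|>k$. The *Bayes family* is $\mu_S(x_S)=\mathbb E[Y\mid X_S=x_S]$.

### 2.3 Conformal Inference

Let $(X_i,Y_i)_{i\le n}$ be calibration data, exchangeable with a test point $(X_{n+1},Y_{n+1})$. Fix a score function independently of these points, and put $r=\lceil(1-\alpha)(n+1)\rceil$. The test score is at most the $r$-th smallest calibration score with probability at least $1-\alpha$ (Lei et al., 2018). Order statistics of rank above $n$ are taken to be $+\infty$.

## 3 Conformal Certificates

### 3.1 Shapley Envelopes

We measure modality $j$ at an input $x$ by the Shapley average of its squared contributions:

$$
\psi_j(x)^2=\sum_{S\subseteq[p]\setminus\{j\}}w(S)\big[\mu_{S\cup\{j\}}(x_{S\cup\{j\}})-\mu_S(x_S)\big]^2 .
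$$

We also let $\psi_0(x)^2$ be the average of $(\mu_S(x_S)-\mu_\emptyset)^2$ when $t$ is uniform and $S$ contains each modality with probability $t$.

For the Bayes family, orthogonality of conditional expectations shows that $\mathbb E\,\psi_j(X)^2$ is the mean of the instance-level Shapley value of Chandy et al. (2026) under squared loss. Hence $\sum_{j\ge1}\mathbb E\,\psi_j(X)^2=\operatorname{Var}g(X)$, under any dependence.

An *envelope* is a vector of nonnegative numbers $s_0,\dots,s_p$. Its region and scale are

$$
\mathcal G=\{x:\psi_j(x)\le s_j\text{ for }j=0,\dots,p\},\qquad \sigma^2=\sum_{j=0}^ps_j^2 .
$$

An envelope with any prescribed coverage can be learned. Choose positive reference values $\hat s_j$, and multiply them by a conformal quantile of $\max_j\psi_j(X)/\hat s_j$ computed on held-out inputs.

### 3.2 Construction of Certificates

A *lower certificate* is a family of functions $L_S(x_S)\in[-\infty,\infty)$ that is nondecreasing in $S$. Write $L=L_{[p]}$. The certificate is *$(q,\varepsilon)$-tight at $x$* if

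$$
|L(x)-g(x)|\le\varepsilon\qquad\text{and}\qquad L_S(x_S)=L(x)\ \text{ for some }|S|\le q .
$$

Thus some small subset reaches $g(x)-\varepsilon$, and no subset exceeds $g(x)+\varepsilon$. An *upper certificate* $U_S$ is the negative of a lower certificate for $-g$. Our certificates use a random seed, which is fixed outside the selector's control.

The basic tool estimates the sum of a vector $u\in\mathbb R_+^N$. Grow a random forest with $h$ roots and depth $h$. For every label $i\in[N]$, each vertex has one child for each point $\xi$ of an independent unit-rate Poisson process on $(0,\infty)$. The edge to that child carries $(i,\xi)$. Define

$$
M_h(u)=\frac1{c_h}\ \max_{\text{paths from a root to depth }h}\ \ \min_{(i,\xi)\text{ on the path}}\frac{u_i}{\xi}, \tag{2}
$$

where $c_h$ makes the estimate unbiased. The best path uses at most $h$ coordinates, and hiding coordinates cannot increase the estimate. Its relative error is of order $1/h$, compared with $1/\sqrt h$ for a random sample. This handles additive models.

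For interactions of order $d$, we partition the modalities at random $d$ times. The interaction terms then form a tree of partial sums, each small because of cancellation. We apply (2) at every vertex. Unbiasedness makes the errors cancel as well.

For pairwise models this tree is wasteful. When interactions are sparse, most of the cost goes to showing that negative terms are absent, and each selected group pays separately. Our optimal construction pays once. Each group is rewarded for the negative mass it discloses, by enough that hiding never helps. One audit set, shared by all groups, then charges back the total reward.

### 3.3 Modality Selection and Inference

We calibrate with the score of Romano et al. (2019). Let $Q$ be the $r$-th smallest of $\max\{L(X_i)-Y_i,\ Y_i-U(X_i)\}$ for $i\le n$, and set

$$
C_S(x_S)=\big\{y:\max\{L_S(x_S)-y,\ y-U_S(x_S)\}\le Q\big\}. \tag{3}
$$

> **Algorithm 1: Conformal certificates**
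>
> **Input:** predictors $\mu_S$, an envelope, calibration data, a test input $x$, and levels $\alpha,\varepsilon,\delta$.
>
> 1. Draw the seed and construct the certificates $L_S$ and $U_S$ of Theorem 2.
> 2. Compute $Q$.
> 3. Find the sets given by the construction that attain $L(x)$ and $U(x)$. Let $\hat S$ be their union.
> 4. Output $\hat S$ and $C_{\hat S}(x_{\hat S})$.

The selector reads the whole input. The recipient reads only $x_{\hat S}$ and need not trust the selector. For classification, one uses a lower certificate for the nonconformity score of each label.

## 4 Theoretical Guarantees

Coverage requires only exchangeability.

**Lemma 1 (Coverage under every selection).** *For any certificates chosen independently of the calibration and test data, the sets (3) satisfy (1). Suppose that both certificates are $(q,\varepsilon)$-tight at $x$ and at all but $b$ calibration inputs. Then some $\hat S$ with $|\hat S|\le2q$ satisfies*

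$$
C_{\hat S}(x_{\hat S})\subseteq\big[g(x)-R_{(r+b)}-2\varepsilon,\ \ g(x)+R_{(r+b)}+2\varepsilon\big],
$$

*where $R_{(1)}\le R_{(2)}\le\cdots$ are the ordered residuals $|Y_i-g(X_i)|$.*

The split conformal interval of the full model is $g(x)\pm R_{(r)}$. Tight certificates therefore lose little against it. To construct them, we use one structural condition.

**Assumption 1 (Bounded interaction order).** *The family $(\mu_S)$ has order $k$.*

If $g=\sum_{|T|\le k}g_T(x_T)$, the assumption holds for $\mu_S=\sum_{T\subseteq S}g_T$, whatever the distribution of $X$. Below, $C$ and $c$ denote positive constants that depend only on $k$, unless stated otherwise.

**Theorem 2 (Sufficient number of modalities).** *Suppose Assumption 1 holds. Fix an envelope, $0<\varepsilon\le\sigma$ and $0<\delta<1/2$, and put $\Lambda=\log(p/\delta)$. There is a random lower certificate that, for every $x\in\mathcal G$, is $(q,\varepsilon)$-tight at $x$ with probability at least $1-\delta$. One may take:*

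*(a) for $k=1$,*
$$q= C\log(1/\delta)\Big(1+\varepsilon^{-1}\sum_{j\ge1}s_j\Big)\le 2C\,\frac\sigma\varepsilon\,\log(1/\delta)\,p^{1/2};$$

*(b) for $k=2$,*
$$q= C\,\frac\sigma\varepsilon\,\Lambda^3\,p^{3/4};$$

*(c) for every $k$,*
$$q= C\Big(\frac\sigma\varepsilon\Big)^k\Lambda^{2k^2+1}\,p^{1-1/(2^{k+1}-2)} .$$

*The same holds for upper certificates. Part (a) does not need the condition on $\psi_0$.*

The probability is over the seed alone. In (a) and (c), with real arithmetic and a lazily generated seed, the selected set is found with high probability in time polynomial in $p^k$, $\sigma/\varepsilon$ and $1/\delta$. We do not claim a polynomial running time for (b).

The next result covers all methods, including those that know the data distribution.

**Theorem 3 (Necessary number of modalities).** *Fix $k\ge1$. For all large $p$ there is a distribution with independent modalities, $Y=g(X)$ and $\operatorname{Var}Y=1$, with the following properties. Its Bayes family has order $k$ and has an envelope with $\sigma\le C\log p$ and $\mathbb P(X\in\mathcal G)\to1$. Moreover:*

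*(a) Let the sets $C_S(X_S)$ be built using any data and randomness independent of $(X,Y)$. Suppose that, with probability at least $0.9$, all of them contain $Y$ and one with $|S|\le q$ has diameter at most $1/2$. Then*
$$q\ge \tfrac1{100}\,p^{1-1/(2k)} .$$

*(b) Any rule that acquires at most $q\le p$ modalities one at a time, seeing only those it has acquired, predicts $Y$ with mean squared error at least $1-(q/p)^k$.*

On these distributions, Theorem 2 with $\varepsilon=1/8$ and $\delta=0.01$ gives intervals $[L_S-\varepsilon,U_S+\varepsilon]$ that meet the requirement in (a). The exponents $1/2$ and $3/4$ are therefore exact. Part (b) shows that the saving comes from choosing after the input is seen.

The envelope cannot be replaced by mean Shapley values. Let $Y=\sum_jX_j-1$, with independent $X_j\sim\mathrm{Bernoulli}(1/p)$. This model is additive and its mean Shapley values sum to less than one, but the requirement in (a) forces $q\ge cp$. We verify this after the proof of Theorem 3. All proofs are in the appendix.

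## 5 Applications

### 5.1 Linear-Gaussian Regression

Chandy et al. (2026) study regression functions $g(X)=\beta_0+\sum_j\beta_j\Omega_j(X_j)$ with jointly Gaussian features. Let $v_j$ be the standard deviation of the $j$-th term. Center the terms and take $s_j=v_j\sqrt{2\log(2p/\delta)}$. A Gaussian union bound and Theorem 2(a) give tightness with probability at least $1-2\delta$ from

$$
O\Big(\log^{3/2}(p/\delta)\,\Big(1+\varepsilon^{-1}\sum_jv_j\Big)\Big)
$$

modalities, for every covariance matrix. Theorem 2(a) also applies to a binary label with conditionally independent modalities, since the posterior log-odds are then additive.

### 5.2 Predictors of Unrestricted Order

For independent modalities, stability can replace Assumption 1.

**Corollary 4 (Bounded differences).** *Let the modalities be independent. Suppose that changing $x_j$ alone changes $g$ by at most $b_j$, where $\sum_jb_j^2\le1$. For all $\varepsilon,\delta\in(0,1/2)$ there are $C,\gamma>0$, depending only on $\varepsilon$ and $\delta$, and a lower certificate that is $(Cp^{1-\gamma},\varepsilon)$-tight at $X$ with probability at least $1-\delta$.*

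Thus every such function on a product space is close in probability to a maximum of functions of $O(p^{1-\gamma})$ coordinates.

### 5.3 Noise-Stable Classifiers

A DNF of width $q$ is a disjunction of rules that each read at most $q$ bits. Put $\gamma_2=1/4$, and $\gamma_k=1/(2^{k+1}-2)$ for $k\ne2$.

**Corollary 5 (Narrow rule sets).** *Let $f:\{\pm1\}^p\to\{\pm1\}$ have Fourier weight at most $\eta$ above degree $k$. Then some DNF of width at most $Cp^{1-\gamma_k}\log^C(2p)$ disagrees with $f$ on at most a $4\eta+2/p$ fraction of inputs.*

This covers every uniformly noise-stable family, including polynomial threshold functions of fixed degree (Diakonikolas et al., 2010).

## 6 Related Work

Our results draw on modality selection, verifiable explanations and approximate counting. To our knowledge, no sublinear bound for selection-proof prediction was known for general interaction models, even pairwise ones.

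**Shapley values and modality selection.** He et al. (2024) and Chandy et al. (2026) compare the selected subset with the best subset of the same size, under approximate independence or linear-Gaussian structure. We compare with the full model and allow any dependence. Guo and Spiess (2026) study input-dependent feature disclosure, mainly for a selector and a recipient with aligned interests. Refaeli et al. (2026) study the complexity of finding smallest explanations for order-$k$ additive models, where sufficiency is required against perturbations of the undisclosed features.

**Encoding and sound explanations.** Jethani et al. (2021) show that a selector can encode its prediction. Wäldchen et al. (2024) prove that completeness and soundness imply informative features in a precise sense. Their bounds take completeness and soundness as given. We determine how many features allow both to be achieved. Requiring validity over all selections also follows the approach of Berk et al. (2013) to post-selection inference.

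**Approximate counting and DNF approximation.** Short proofs that a set is large go back to Goldwasser and Sipser (1986). The Telescope construction of Chaidos et al. (2024) obtains them from a nearly critical branching process. Estimator (2) is a continuous, unbiased variant, so Theorem 2(a) is essentially a restatement of that idea. O'Donnell and Wimmer (2007) approximate majority by a DNF of width $O(\sqrt p)$. Blais and Tan (2015) obtain a constant-factor saving in width for all Boolean functions. Corollary 5 gives a polynomial saving for all noise-stable ones.

Our shared audit is inspired by the use of individual lower bounds together with control of their total (Feigenbaum and Fortnow, 1993). We also use the Poisson representation of Li and El Gamal (2018). The hard distribution uses the generalized inner product of Babai et al. (1992).

## 7 Conclusion

Conformal certificates separate two tasks: choosing modalities, which may use the whole input, and justifying the prediction, which may use only what was chosen. The second task needs about $p^{1/2}$ modalities for additive models and $p^{3/4}$ for pairwise models. A polynomial saving remains at every fixed order.

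Several questions remain. We have not determined the exponent for $k\ge3$. For $k=2$, our polynomial-time construction gives $5/6$ in place of $3/4$. The hard distribution has high-dimensional modalities, so smaller exponents may be possible for binary features. Finally, the savings are asymptotic in $p$, and we have not evaluated the constants empirically.

## Appendix A. Theoretical Proofs

**Proof of Lemma 1.** Monotonicity gives $C_S\supseteq C_{[p]}$ for every $S$. The set $C_{[p]}$ is a split conformal set, so (1) follows.

Let $\hat S$ be the union of two sets of size at most $q$ that attain $L(x)$ and $U(x)$. Then $C_{\hat S}=C_{[p]}$. At a calibration input where both certificates are tight, the score is at most $|Y_i-g(X_i)|+\varepsilon$. At least $r$ of the $r+b$ smallest residuals belong to such inputs, so $Q\le R_{(r+b)}+\varepsilon$. Tightness at $x$ gives the inclusion. ∎

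### A.1 Preliminary Lemmas

We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_\nu$ for the $L^\nu$ norm. Markov's inequality gives $\mathbb P(|V|>e\|V\|_\nu)\le e^{-\nu}$. With $\nu=C\Lambda$, this controls $O(p)$ variables simultaneously with probability at least $1-\delta/4$.

We use the following consequence of Pinelis (1994, Theorem 4.1). For independent centered $V_i$ in a Euclidean space and $\nu\ge2$, with an absolute constant $C$,

$$
\Big\|\sum_iV_i\Big\|_\nu\le C\nu\Big\{\Big(\sum_i\mathbb E|V_i|^2\Big)^{1/2}+\big\|\max_i|V_i|\big\|_\nu\Big\}. \tag{4}
$$

**Lemma 6 (Path estimator).** *Let $\nu\ge1$ and $h\ge16\nu$. The function $M_h$ is nondecreasing. Its value is unchanged when all but at most $h$ suitable coordinates are set to zero. For each fixed $u$,*
$$M_h(u)=\zeta\sum_iu_i,$$
*where the law of $\zeta$ depends only on $h$, $\mathbb E\zeta=1$, and $\|\zeta-1\|_\nu\le C\nu/h$.*

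**Proof.** The first two claims follow from (2), by keeping the labels on a best path.

For $u\ne0$, give the edge $(i,\xi)$ the cost $\xi\sum_ju_j/u_i$. At each vertex the costs form a unit-rate Poisson process. Let $b^*$ be the minimum over paths of the largest cost on the path. Its law does not depend on $u$, and $M_h(u)=\sum_iu_i/(c_hb^*)$. Take $c_h=\mathbb E[1/b^*]$ and $\zeta=1/(c_hb^*)$. For $u=0$, define $\zeta$ using any fixed nonzero vector.

Fix $z>0$. Let $\pi_l$ be the probability that a given root reaches depth $l$ through edges of cost at most $z$. Then $\pi_0=1$ and $\pi_{l+1}=1-e^{-z\pi_l}$. The inequalities $1/y+1/2\le(1-e^{-y})^{-1}\le1/y+1$ give

$$
\frac1{z\pi_l}+\frac12\le\frac1{\pi_{l+1}}\le\frac1{z\pi_l}+1 .
$$

For $z\le1$, the left inequality and the AM–GM inequality give $1/\pi_h\ge\frac12\sum_{l<h}z^{-l}\ge\frac h2z^{-(h-1)/2}$. Hence $\mathbb P(b^*\le z)\le h\pi_h\le2z^{(h-1)/2}$.

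For $z>1$, induction with the right inequality gives $1/\pi_l\le z/(z-1)$. Hence $\mathbb P(b^*>z)=(1-\pi_h)^h\le z^{-h}$.

Thus $V=|\log b^*|$ satisfies $\mathbb P(V>y)\le3e^{-hy/4}$, and

$$
\|1/b^*-1\|_\nu\le\|V\|_{2\nu}\|e^V\|_{2\nu}\le C\nu/h .
$$

In particular $|c_h-1|\le C/h$. Also $c_h\ge\frac12\mathbb P(b^*\le2)\ge\frac14$. The bound on $\zeta$ follows. ∎

This proof also bounds the search time. Best-first search visits only vertices joined to a root by edges of cost at most $b^*$. With probability at least $1-\eta$, we have $b^*\le\eta^{-1/h}$. The expected number of vertices reachable at that cost is at most $h(h+1)/\eta$. So, with probability at least $1-2\eta$, the search visits at most $h(h+1)/\eta^2$ vertices.

We next put the interactions in a balanced form. Rescale so that $\sigma=1$. Give modality $j$ a total of $m_j=\max\{1,\lceil\sqrt p\,s_j\rceil\}$ copies, and call $j$ their *owner*. The set $\mathcal V$ of copies has size at most $p+\sqrt p\sum_{j\ge1}s_j\le2p$.

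Fix $1\le d\le k$ and let $G_d=\sum_{|T|=d}a_T$. Define a symmetric array on $\mathcal V^d$ by

$$
A(i_1,\dots,i_d)=\frac{a_T}{d!\prod_{j\in T}m_j}
$$

if the owners are distinct and form the set $T$, and by zero otherwise. Each entry is determined by the modalities of its owners, and the entries sum to $G_d$. For $I\subseteq[d]$, let $A_I$ be obtained by summing over the indices outside $I$. A *slice* of an array is obtained by fixing one index.

**Lemma 7 (Envelopes control slices).** *For $x\in\mathcal G$, we have $|G_d|\le C$. For nonempty $I$, every slice of $A_I$ has norm at most $C/\sqrt p$, and hence $|A_I|\le C$.*

**Proof.** By Jensen's inequality and the equivalence of norms on polynomials of degree at most $k$,

$$
\psi_0^2\ge\int_0^1\Big(\sum_{d=1}^kt^dG_d\Big)^2dt\ge c\sum_dG_d^2 .
$$

Put $\partial_U^d=\sum_{T\supseteq U,\,|T|=d}a_T$. Let $z_l$ be independent Bernoulli$(t)$ indicators of $l\in S$. The marginal contribution of $j$ equals

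$$
\sum_{T\ni j}a_T\prod_{l\in T\setminus\{j\}}z_l=\sum_{U\ni j}\Big(\sum_{d=|U|}^kt^{d-|U|}\partial_U^d\Big)\prod_{l\in U\setminus\{j\}}(z_l-t).
$$

The products on the right are orthogonal. Using equivalence of norms again,

$$
\psi_j^2=\sum_{U\ni j}\int_0^1[t(1-t)]^{|U|-1}\Big(\sum_{d=|U|}^kt^{d-|U|}\partial_U^d\Big)^2dt\ \ge\ c\sum_d\sum_{U\ni j}(\partial_U^d)^2 .
$$

An entry of $A_I$ whose owners are distinct and form $U$ equals $(d-|I|)!\,\partial_U^d\big/\big(d!\prod_{l\in U}m_l\big)$. The other entries vanish. A slice whose fixed index is owned by $j$ therefore has squared norm at most $m_j^{-2}\sum_{U\ni j}(\partial_U^d)^2\le Cs_j^2/m_j^2\le C/p$. ∎

**Lemma 8 (Random subarrays).** *Let $B$ be a vector-valued array on $\mathcal V^r$, $r\ge1$, whose slices have norm at most $b$. Let $\xi_i^{(l)}$ be independent Bernoulli$(\rho_l)$ variables. For $\nu\ge\max\{2,\log|\mathcal V|\}$,*

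$$
\Big\|\sum_{i_1,\dots,i_r}B(i_1,\dots,i_r)\prod_{l=1}^r(\xi^{(l)}_{i_l}-\rho_l)\Big\|_\nu\le(C\nu)^r\big(\sqrt{\rho_1\cdots\rho_r}\,|B|+b\big).
$$

**Proof.** The case $r=1$ is (4). For $r>1$, write the sum as $\sum_i(\xi_i^{(1)}-\rho_1)Z_i$. Applying (4) conditionally on $(Z_i)_i$ bounds its norm by

$$
C\nu\big\{\sqrt{\rho_1}\,\|(Z_i)_i\|_\nu+\|\max_i|Z_i|\|_\nu\big\}.
$$

The vector $(Z_i)_i$ is a sum of the same form with $r-1$ indices. Its array has norm $|B|$ and slices of norm at most $b$, so induction bounds the first term. Each $Z_i$ comes from an array of norm at most $b$. Induction therefore bounds the second term by $|\mathcal V|^{1/\nu}\max_i\|Z_i\|_\nu\le2e(C\nu)^{r-1}b$. ∎

### A.2 Additive Models and General Order

**Proof of Theorem 2(a).** Here $\psi_j=|a_{\{j\}}|$. Put $u_j(S)=(a_{\{j\}}+s_j)_+\mathbf 1\{j\in S\}$ and

$$
L_S=\mu_\emptyset+M_h(u(S))-\sum_{j\ge1}s_j .
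$$

If $\psi_j\le s_j$ for all $j\ge1$, then $|L-g|\le2|\zeta-1|\sum_{j\ge1}s_j$. Apply Lemma 6 with $h=\lfloor q\rfloor$ and $\nu=\max\{1,\log(1/\delta)\}$. ∎

**Proof of Theorem 2(c).** Certificates can be added, and their set sizes, errors and failure probabilities add. It therefore suffices to treat one $G_d$, with $\sigma=1$ and $\varepsilon\le1$. Put

$$
\gamma=\frac1{2^{d+1}-2},\qquad N_l=\lceil p^{2^l\gamma}\rceil,\qquad \Pi_r=N_1\cdots N_r,\qquad \Pi_0=1 .
$$

Then $N_l\le p$ and $\Pi_d\le2^dp$.

*Step 1: cells.* For each $l\le d$, assign every copy independently to one of $N_l$ groups, uniformly at random. A *cell* $v$ of depth $r$ specifies one group at each of the levels $1,\dots,r$. Let $Z_v$ be the sum of the entries of $A$ whose first $r$ indices lie in those groups. The cells form a tree with $O(p)$ vertices. Each $Z_v$ at an internal vertex is the sum over its children, and the root has value $G_d$.

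Write each group indicator as $N_l^{-1}$ plus a centered variable. Then $Z_v$ becomes a sum over $I\subseteq[r]$. The term for $I$ is $\prod_{l\in[r]\setminus I}N_l^{-1}$ times the centered sum of Lemma 8 for $A_I$, or times $G_d$ when $I=\emptyset$. Lemmas 7 and 8 give

$$
\|Z_v\|_\nu\le C\nu^d\big(\Pi_r^{-1/2}+p^{-1/2}\big)\le C\nu^d\,\Pi_r^{-1/2}.
$$

Take $\nu=C\Lambda$, $K=C\Lambda^d$ and $\tau_r=K/\sqrt{\Pi_r}$. By Markov's and Chernoff's inequalities, with probability at least $1-\delta/2$, every cell of depth $r$ has $|Z_v|\le\tau_r$ and every group of level $l$ has size at most $C\Lambda p/N_l$. Fix such partitions.

*Step 2: the certificate.* Put $H=C\Lambda^dK/\varepsilon$ and $h_r=\lceil H\sqrt{N_r}\rceil$. At a leaf, let $\hat Z_v(S)=Z_v$ if $S$ contains the owners of all its $d$ groups, and $-\infty$ otherwise. At a cell of depth $r-1$, use an independent forest to define

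$$
\hat Z_v(S)=M_{h_r}\Big(\big((\hat Z_{v'}(S)+2\tau_r)_+\big)_{v'\text{ a child of }v}\Big)-2\tau_rN_r .
$$

Let $L_S$ be the value at the root. It depends only on $x_S$ and is nondecreasing in $S$.

*Step 3: size.* Evaluate the tree at $S=[p]$. Starting from the root, retain at each retained cell the at most $h_r$ children given by Lemma 6. Let $\hat S$ contain the owners of all groups named by retained cells. By induction from the leaves, each retained cell has the same value at $\hat S$ as at $[p]$. Since $\sqrt{\Pi_r}/N_r\le Cp^{-\gamma}$,

$$
|\hat S|\le\sum_{r=1}^dh_1\cdots h_r\,\frac{C\Lambda p}{N_r}\le C\Lambda H^dp^{1-\gamma}\le C\varepsilon^{-d}\Lambda^{2d^2+1}p^{1-\gamma}.
$$

*Step 4: accuracy.* Let $\zeta_v$ be the factor of Lemma 6 at $v$ when $S=[p]$. Expose the forests from the bottom up. The conditional law of each $\zeta_v$ does not depend on the earlier forests, so these factors are independent.

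Set $e_v=0$ at the leaves. At depth $r-1$, define

$$
e_v=\zeta_v\sum_{v'}e_{v'}+(\zeta_v-1)(Z_v+2\tau_rN_r),
$$

where $v'$ ranges over the children of $v$. These variables are centered, and they are independent among siblings. Use (4), Lemma 6, $|Z_v|\le\tau_rN_r$ and $\tau_{r-1}=\tau_r\sqrt{N_r}$ to obtain

$$
\frac{\|e_v\|_\nu}{\tau_{r-1}}\le C\nu\Big(\max_{v'}\frac{\|e_{v'}\|_\nu}{\tau_r}+\frac1H\Big).
$$

Hence $\|e_v\|_\nu\le C\nu^d\tau_r/H$ at every depth $r$. With probability at least $1-\delta/4$, all cells then satisfy $|e_v|\le\varepsilon\tau_r/K\le\tau_r$.

On this event, induction from the leaves shows that every $\hat Z_{v'}([p])+2\tau_r$ is nonnegative and that $\hat Z_v([p])=Z_v+e_v$. Since $\tau_0=K$, we get $|L-G_d|\le\varepsilon$.

The computation consists of forming the cell sums and running $O(p)$ best-first searches, which gives the stated running time. ∎

### A.3 Pairwise Models

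We use two standard facts about exponential races. In both, $E$ is a standard exponential variable.

* **(R1)** Let finitely many $w_i\ge0$ have sum $Z>0$, and let $E_i$ be independent standard exponentials. Then $\max_iw_i/E_i=Z/E$. The maximizing index is independent of $E$ and equals $i$ with probability $w_i/Z$.
* **(R2)** Let $\omega_1,\omega_2,\dots$ be i.i.d. with law $P$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process. If $W\ge0$ and $Z=\int W\,dP\in(0,\infty)$, then $\max_iW(\omega_i)/\Gamma_i=Z/E$. The maximizing $\omega_i$ has law $W\,dP/Z$ (Li and El Gamal, 2018).

**Proof of Theorem 2(b).** The preceding proof with $d=1$ handles $G_1$ within the claimed bound. It remains to treat $G=G_2$. By Lemma 7, after dividing by a constant, $|G|\le1$. Also, every row of the symmetric matrix $A$ has norm at most $p^{-1/2}$ and sum in $[-p^{-1/2},p^{-1/2}]$. We may assume $\varepsilon\le1$.

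*Step 1: groups.* Assign the rows independently and uniformly to groups $\mathcal V_1,\dots,\mathcal V_N$, where $N=\lceil\sqrt p\rceil$. Put

$$
B_{al}=\sum_{i\in\mathcal V_a}A(i,l),\qquad Z_a=\sum_{l\in\mathcal V}B_{al},\qquad K=C\Lambda,\qquad\tau=K/\sqrt N .
$$

Then $\sum_aZ_a=G$. With probability at least $1-\delta/2$, for all $a$ and $l$,

$$
|\mathcal V_a|\le K\sqrt p,\qquad |Z_a|\le\tau,\qquad |B_{a\cdot}|\le\tau,\qquad |B_{\cdot l}|\le K/\sqrt p. \tag{5}
$$

The first bound is Chernoff's inequality. The others follow from (4), because each quantity is a sum of independent terms of norm at most $p^{-1/2}$. For $Z_a$ and $B_{a\cdot}$, the mean has norm at most $\sqrt2/N$ and the total variance is at most $2/N$. For $B_{\cdot l}$, the mean has norm at most $p^{-1/2}$ and the total variance is at most $1/p$.

Fix a partition satisfying (5). By Cauchy–Schwarz,

$$
\frac1N\sum_a|B_{al}|\le\frac\tau{\sqrt p},\qquad\sum_l|B_{al}|\le\tau\sqrt{2p}. \tag{6}
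$$

With sufficiently large constants, set

$$
h=\Big\lceil\frac{C\Lambda\tau N}\varepsilon\Big\rceil,\qquad\lambda=\frac{C\Lambda}\tau,\qquad\kappa=\frac h{\sqrt p},\qquad D=7\tau\kappa,\qquad t=15\kappa .
$$

If $t>1$, the claimed $q$ exceeds $p$ and the result is trivial. So assume $t\le1$, which implies $h\le N$.

*Step 2: the reward for one group.* For $w\in\mathbb R_+^{\mathcal V}$ and independent standard exponentials $(E_I)_{I\subseteq\mathcal V}$, define the sketch

$$
\operatorname{sk}(w)=\frac1\lambda\log\max_{I\subseteq\mathcal V}\frac{\prod_{l\in I}(e^{\lambda w_l}-1)}{E_I}.
$$

It is nondecreasing in $w$. The products sum to $e^{\lambda\sum_lw_l}$, so (R1) gives $\operatorname{sk}(w)=\sum_lw_l-\lambda^{-1}\log E$. The maximizing set is independent of this value. It contains each $l$ independently, with probability $1-e^{-\lambda w_l}\le\lambda w_l$.

Put $\beta=1/(\lambda\tau)\le1/2$ and $c_0=\mathbb E[E^{-\beta}]$. Let $\Delta=\lambda^{-1}\log(E'/E)$, where $E'$ is an independent Gamma$(1-\beta)$ variable. Define

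$$
F(z)=1+\frac{\operatorname{clip}(z-\mathbb E\Delta)}{4\tau},\qquad f(z)=\mathbb E\,F(z+\Delta),
$$

where $\operatorname{clip}$ is projection onto $[-2\tau,2\tau]$. Both functions take values in $[1/2,3/2]$ and are $1/(4\tau)$-Lipschitz. The variable $\lambda(\Delta-\mathbb E\Delta)$ has exponential tails, uniformly in $\beta\le1/2$. Therefore, for $|z|\le\tau$,

$$
\Big|f(z)-1-\frac z{4\tau}\Big|\le\frac{\mathbb E(|\Delta-\mathbb E\Delta|-\tau)_+}{4\tau}\le Ce^{-c\lambda\tau}\le\frac1{4p}. \tag{7}
$$

Using two independent sketches, define the reward

$$
\Phi(w^+,w^-)=c_0^{-1}\,F\big(\operatorname{sk}(w^+)-\operatorname{sk}'(w^-)\big)\,e^{\operatorname{sk}'(w^-)/\tau}.
$$

Since $\log F$ is nondecreasing and $1/(2\tau)$-Lipschitz, $\Phi$ is nondecreasing in both arguments. Weighting a standard exponential $E$ by $E^{-\beta}/c_0$ gives the Gamma$(1-\beta)$ law. Hence

$$
\mathbb E\,\Phi(w^+,w^-)=f\Big(\sum_lw_l^+-\sum_lw_l^-\Big)\exp\Big(\frac1\tau\sum_lw_l^-\Big). \tag{8}
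$$

*Step 3: trials and the shared audit.* A *trial* consists of independent uniform group indices $a_1,\dots,a_h$, the randomness for $2h$ independent sketches, and an independent audit set $J\subseteq\mathcal V$. The audit set contains each column independently with probability $t$.

Each column $l$ has a *load* $y_l$, initially zero. The column is *active* while $y_l\le D$, and *retired* afterwards. At step $s$, let $w_{sl}^+$ and $w_{sl}^-$ be the positive and negative parts of $B_{a_sl}$ if $l$ is active, and zero otherwise. Then add $w_{sl}^-$ to $y_l$. After $h$ steps, put

$$
\theta_l=y_l/\tau+\kappa\,\mathbf 1\{l\text{ is retired}\}.
$$

By (5), $y_l\le D+K/\sqrt p\le2D$, so $\theta_l\le t$. The weight of the trial is

$$
W=\prod_{s=1}^h\Phi(w_s^+,w_s^-)\ \prod_{l\in J}\Big(1-\frac{1-e^{-\theta_l}}t\Big)_+ .
$$

For $S\subseteq[p]$, let $W_S=0$ unless $S$ contains the owners of $J$ and of all the groups $\mathcal V_{a_s}$. If it does, then $x_S$ determines the entire history of each column owned in $S$. In that case, define $W_S$ by the same formula, with the other coordinates of $w_s^\pm$ set to zero. Thus $W_S$ depends only on $x_S$, is nondecreasing in $S$, and satisfies $W_{[p]}=W$.

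Take i.i.d. trials $\omega_i$ and Poisson points $\Gamma_i$ as in (R2). The certificate is

$$
L_S=\min\Big\{2,\ \frac{4\tau N}h\log\sup_i\frac{W_S(\omega_i)}{\Gamma_i}\Big\}.
$$

*Step 4: the expected weight.* Put $\bar f=N^{-1}\sum_af(Z_a)$. We claim that

$$
\tfrac12\bar f^{\,h}\le\mathbb EW\le\bar f^{\,h}. \tag{9}
$$

Let $r_s$ be the number of retired columns after step $s$. Since $\theta_l\le t$, the product over $J$ has conditional mean $\exp(-\sum_l\theta_l)$ given the group indices. Also $\sum_ly_l=\sum_{s,l}w_{sl}^-$. The audit therefore cancels the exponential factors in (8), leaving

$$
\mathbb EW=\mathbb E\Big[e^{-\kappa r_h}\prod_{s=1}^hf(z_s)\Big],\qquad z_s=\sum_{l\text{ active at step }s}B_{a_sl}.
$$

For the upper bound, (6), the Lipschitz bound on $f$, and $\bar f\ge1/2$ give

$$
\mathbb E[f(z_s)\mid a_1,\dots,a_{s-1}]\le\bar f+\frac{r_{s-1}}{4\sqrt p}\le\bar f\,e^{r_{s-1}/\sqrt p}.
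$$

Since $e^{-\kappa r_h}\le\prod_se^{-r_{s-1}/\sqrt p}$, iterated conditioning yields $\mathbb EW\le\bar f^{\,h}$.

For the lower bound, keep only the trials with $\sum_s(B_{a_sl})_-\le D$ for all $l$. In these trials no column retires. Their contribution is $\bar f^{\,h}$ times their probability when the $a_s$ are drawn independently with probabilities $f(Z_a)/(N\bar f)\le3/N$.

Measure loads in units of $K/\sqrt p$. Under this law, a column's total is a sum of independent variables in $[0,1]$. By (6), its mean is at most $3h/\sqrt N$, while $D$ equals $7h/\sqrt N$ units. The probability of exceeding $D$ is at most

$$
\exp\big((3(e-1)-7)\,h/\sqrt N\big)\le e^{-h/\sqrt N}\le\frac1{4p}.
$$

A union bound over at most $2p$ columns proves (9).

*Step 5: accuracy.* By (7), $|\bar f-1-G/(4\tau N)|\le1/(4p)$. Since $h\le N\le\min\{p,(\tau N)^2\}$, inequality (9) gives

$$
\log\mathbb EW=\frac{hG}{4\tau N}+O(1).
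$$

In (R2), $|\log E|\le\log(8/\delta)$ with probability at least $1-\delta/4$. On that event, $|L-G|\le(4\tau N/h)\,(C+\log(8/\delta))\le\varepsilon$.

*Step 6: size.* The value $L$ is attained by the owners of the groups, the audit set and the $2h$ maximizing sketch sets of the winning trial. By (R2), this trial has the law tilted by $W$.

Given its group indices, $W$ is a function of the sketch values times a product over $J$ of factors in $[0,1]$. By (R1), the maximizing sketch sets therefore keep their original independent laws. Independently of them, $J$ contains each column independently with probability at most $t$.

The sum of the sizes of these sets is thus a sum of independent Bernoulli variables. By (6), its mean is at most $h\lambda\tau\sqrt{2p}+2pt\le C\Lambda h\sqrt p$. By Chernoff's inequality, it is at most $C\Lambda h\sqrt p$, with a larger $C$, with probability at least $1-\delta/4$. The groups add at most $hK\sqrt p$ modalities. Since $h\le C\Lambda^2p^{1/4}/\varepsilon$, the total is at most $C\Lambda^3p^{3/4}/\varepsilon$. ∎

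### A.4 The Lower Bound

**Proof of Theorem 3.** *Step 1: the distribution.* For $k=1$, let $P=2$. For $k\ge2$, choose a prime $P$ between $\binom pk/p$ and $2\binom pk/p$. Put $\pi=1/P$ and $v^2=\binom pk\pi(1-\pi)$. Then $\binom pk\pi\le p$ and $v^2\ge p/4$.

Let $D$ be a large integer. For each $k$-set $T$ and each $j\in T$, modality $j$ holds $R_{jT}\in\mathbb F_P$ and $W_{jT}\in\mathbb F_P^D$. All of these are independent and uniform. Define

$$
Z_T=\mathbf 1\Big\{\sum_{j\in T}R_{jT}+\sum_{i=1}^D\prod_{j\in T}W_{jT,i}=0\Big\},\qquad Y=\frac1v\sum_{|T|=k}(Z_T-\pi).
$$

The $Z_T$ are independent Bernoulli$(\pi)$ variables. Given $X_S$, those with $T\not\subseteq S$ keep this joint law, because each involves its own unobserved $R_{jT}$. Thus $\mu_S=v^{-1}\sum_{T\subseteq S}(Z_T-\pi)$, which has order $k$.

We have $\psi_j\le(k+\sum_{T\ni j}Z_T)/v$, and the binomial sum has mean at most $k$. Also $\mathbb E\psi_0^2\le1$. Hence $s_0=\log p$ and $s_j=C\log p/\sqrt p$ give the required envelope.

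Given the transcript of a sequential rule, the unacquired modalities remain independent and uniform. The conditional variance of $Y$ is therefore at least $1-\binom qk/\binom pk\ge1-(q/p)^k$. This proves (b).

*Step 2: each interaction is hidden from proper subsets of its modalities.* Fix $T$. For $j\in T$, let $\phi_j(X)\in[0,1]$ be a function that does not depend on $X_j$. We claim that

$$
\Big|\mathbb E\Big[(Z_T-\pi)\prod_{j\in T}\phi_j\Big]\Big|\le\eta,\qquad\eta=\big(1-(1-\pi)^{k-1}\big)^{D/2^k}. \tag{10}
$$

This is the argument of Babai et al. (1992). Expand $Z_T-\pi$ as $P^{-1}$ times a sum over the nontrivial additive characters $\chi$ of $\mathbb F_P$. Condition on everything except $(W_{jT})_{j\in T}$. Apply Cauchy–Schwarz once for each $j$. This removes $\phi_j$ and introduces an independent copy $W'_{jT}$, giving

$$
\Big|\mathbb E\Big[\chi\Big(\sum_i\prod_jW_{jT,i}\Big)\prod_j\phi_j\Big]\Big|^{2^k}\le\mathbb E\,\chi\Big(\sum_i\prod_j(W_{jT,i}-W'_{jT,i})\Big)=\big(1-(1-\pi)^{k-1}\big)^D .
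$$

For the equality, average over one factor in each product. The result is zero unless another factor vanishes. This proves (10). Choose $D$ so that $\eta\binom pk/v\le1/p$.

*Step 3: a covariance bound.* We may assume $q\le p$. Let $F=\max_{|S|\le q}F_S(X_S)$ for arbitrary $\{0,1\}$-valued functions $F_S$. Let $F^{-j}$ be the same maximum over sets that avoid $j$. Define

$$
\mathcal K=\{j:F=1,\ F^{-j}=0\}.
$$

If $F=1$, this set lies inside every $S$ with $|S|\le q$ and $F_S=1$. If $F=0$, it is empty. Thus $|\mathcal K|\le q$. Checking the two values of $F$ shows that, for every $k$-set $T$,

$$
F=1-\prod_{j\in T}(1-F^{-j})+\mathbf 1\{T\subseteq\mathcal K\}.
$$

Since $F^{-j}$ does not depend on $X_j$, inequality (10) gives $\mathbb E[F(Z_T-\pi)]\ge-\eta-\pi\,\mathbb P(T\subseteq\mathcal K)$. Summing over $T$,

$$
\mathbb E[FY]\ge-\frac1p-\frac\pi v\binom qk\ge-\frac1p-2\sqrt p\,\Big(\frac qp\Big)^k. \tag{11}
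$$

By conditioning, (11) also holds if the $F_S$ use randomness independent of $X$.

*Step 4: short intervals force negative covariance.* Take $F_S=\mathbf 1\{C_S(X_S)\subseteq(-\infty,0)\}$. On the event in (a), $F=1$ implies $Y<0$, and $Y<-1/2$ implies $F=1$. So $FY\le Y\mathbf 1\{Y<-1/2\}$ on that event. Off the event, the two sides differ by at most $|Y|$. By Cauchy–Schwarz,

$$
\mathbb E[FY]\le\mathbb E\big[Y\mathbf 1\{Y<-1/2\}\big]+\sqrt{0.1}. \tag{12}
$$

Since $v\to\infty$ and $\mathbb EY^2=1$, the central limit theorem shows that the first term tends to $-e^{-1/8}/\sqrt{2\cdot3.14159\ldots}<-0.352$. Thus $\mathbb E[FY]\le-0.03$ for large $p$. Together with (11), this gives $\sqrt p\,(q/p)^k\ge0.01$, which proves (a). ∎

For the Bernoulli example in Section 4, Step 3 applies with $k=1$, $Z_{\{j\}}=X_j$, $\pi=1/p$ and $\eta=0$. It gives $\mathbb E[FY]\ge-q/p$. The right side of (12) tends to $-1/e+\sqrt{0.1}<0$, so $q\ge cp$.

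### A.5 The Corollaries

For independent modalities, let $g=\sum_Tg_T$ be the Hoeffding decomposition. Put $\tilde g=\sum_{|T|\le k}g_T$ and $D_jg=\sum_{T\ni j}g_T$. The family $\mu_S=\mathbb E[\tilde g\mid X_S]$ has order $k$, and its marginal contributions are $\mathbb E[D_j\tilde g\mid X_{S\cup\{j\}}]$. Jensen's inequality therefore gives, for $\nu\ge2$,

$$
\|\psi_j\|_\nu\le\|D_j\tilde g\|_\nu,\qquad\|\psi_0\|_\nu\le\|\tilde g-\mathbb E\tilde g\|_\nu. \tag{13}
$$

**Proof of Corollary 4.** Since $|D_jg|\le b_j$, we have $\sum_T|T|\,\|g_T\|_2^2\le1$. Hence $\|g-\tilde g\|_2^2\le1/k$. For $k=\lceil12/(\varepsilon^2\delta)\rceil$, Chebyshev's inequality gives $\mathbb P(|g-\tilde g|>\varepsilon/2)\le\delta/3$.

By a theorem of Bourgain, in the quantitative form of Kwapień (2010), the map $g\mapsto\tilde g$ has $L^\nu$ norm at most $(C\nu)^k$ on every product probability space, for $\nu\ge2$. It commutes with $D_j$, so $\|\psi_j\|_\nu\le(C\nu)^kb_j$.

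Take $\nu=\log(6p/\delta)$, $s_j=e(C\nu)^kb_j$ and $s_0=\sqrt{6/\delta}$. Markov's inequality gives $\mathbb P(X\notin\mathcal G)\le\delta/3$, and $\sigma$ is polylogarithmic in $p$. Apply Theorem 2(c) to $\tilde g$ with accuracy $\varepsilon/2$ and failure probability $\delta/3$. The logarithmic factors are absorbed by taking $\gamma=2^{-k-1}$. ∎

**Proof of Corollary 5.** Let $\tilde f$ be the part of $f$ of degree at most $k$. Then $\mathbb P(|f-\tilde f|>1/2)\le4\eta$ and $\sum_j\|D_j\tilde f\|_2^2\le k$. Hypercontractivity states that $\|u\|_\nu\le(\nu-1)^{k/2}\|u\|_2$ for polynomials $u$ of degree at most $k$ on the cube and $\nu\ge2$ (O'Donnell, 2014, Theorem 9.21).

Take $\nu=3\log p$, $s_0=e\nu^{k/2}$ and $s_j=e\nu^{k/2}\|D_j\tilde f\|_2$. By (13), $\mathbb P(X\notin\mathcal G)\le1/p$, and $\sigma\le C\log^{k/2}p$.

Apply Theorem 2 to $\tilde f$ with $\varepsilon=1/4$ and $\delta=1/(2p)$, and fix a seed whose failure probability over $X$ is at most the average. The event that $L_S(x_S)>0$ for some $|S|\le q$ is a DNF of width $q$. It agrees with $\{f=1\}$ wherever the certificate is tight and $|f-\tilde f|\le1/2$. ∎
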